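# A Short Proof of the Whittle Index for Dynamic Scheduling with Bayesian Updating

Claude

*Autonomous unpublished manuscript*

A service manager who is unsure how much each type of customer is worth must learn while scheduling. Li, Peng, and Wu (2025) study this problem in a preemptive single-server queue with Poisson arrivals, exponential service times, and discounted nonnegative rewards. Their main theorem states that each customer class is an indexable restless arm, whose Whittle index is a Gittins-type ratio with stopping times confined to a busy period. We give a short proof, assuming only that the posterior mean rewards in their model are finite. We write down the value function of an arm and check the Bellman equation with two identities. The check works because an arrival and a service completion commute when the queue is nonempty. The same calculation proves their second theorem, that the index policy is optimal for two classes when one has a known reward distribution.

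*Key words:* Queue Scheduling, Bayesian Learning, Restless Bandit, Indexability, Whittle Index

## 1. Introduction

Clinics, banks, and other service providers often discover the value of serving a type of customer only by serving it. A scheduling decision then produces both a reward and information, and the information is useful only if there are more customers of that type to serve.

Li, Peng, and Wu (2025), hereafter LPW, capture this trade-off in a Markovian multi-class queue with Bayesian updating of rewards. They treat each class as a restless arm. Their Theorem 1 establishes indexability and identifies the Whittle index as the best discounted reward rate attainable by stopping no later than the end of the current busy period. Their Theorem 2 states that the index policy is optimal with one known and one unknown class.

Their proof of Theorem 1 constructs an auxiliary classical bandit and imports the description of its optimal stopping sets from Gittins index theory. It then couples sample paths, interchanges active and passive periods in three separate cases, and inducts on the number of deviations from the proposed policy.

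This paper replaces that argument with a formula. Let $w\ge0$ be the passive reward and $\beta$ the discount factor. Let $G$ be the best net gain from serving a class for at least one period and stopping within the busy period. We show that the value of the arm is

$$J=\frac{w}{1-\beta}+HG^+,$$

where $H$ averages over a geometric number of additional customers. One passive period loses exactly $(1-\beta)G^+$ relative to $J$. At a nonempty queue, one active period loses exactly $HG^-$. Both losses are nonnegative, and one of them is zero because $G$ is nondecreasing in the length of a nonempty queue. This is the Bellman equation, and the sign of $G$ gives the index.

We make three contributions. First, we prove LPW's Theorem 1 without comparing any two scheduling policies and without using results on the Gittins index. Second, we obtain the value function in terms of a single stopping problem. Finally, we prove their two-class theorem by the same calculation. Posterior mean rewards must be finite but may be unbounded, and the queues need not be stable. The two theorems are due to LPW; our contribution is the proof and the value formulas behind it.

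## 2. Literature Review

Our argument relates to three streams of work: interchange arguments in queue scheduling, proofs of the Gittins index theorem, and indexability of restless bandits.

Interchange arguments are a standard route to priority rules, as in the treatment of the $c\mu$-rule by Buyukkoc et al. (1985). LPW is the closest work to ours and contains the only earlier proof of these theorems that we know. Two of our ingredients have counterparts there. Their coupling rests on the observation that active and passive periods can be reordered while the queue is nonempty, and their Lemma 2 shows that the index grows with the queue. We use the first observation as a one-step operator identity, and we prove directly the version of the second that we need.

The Gittins index theorem has several short proofs, including those of Weber (1992) and Tsitsiklis (1994). They require passive arms to be frozen, which arrivals prevent here. We borrow the strategy of Whittle (1980), who builds a candidate value function from stopping problems and verifies the Bellman equation. The link between a ratio index and a stopping problem with a per-period charge, used in our Lemma 1, is also classical (Gittins et al. 2011). Recovering a control value from a stopping value has a further parallel in singular control (Karatzas and Shreve 1984).

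Indexability was introduced by Whittle (1988). Niño-Mora (2023) surveys the usual methods, which either establish a structured family of optimal policies or verify partial conservation laws. Fryer and Harms (2018) obtain a Gittins-type index for restless arms that deteriorate when passive, by showing through an interchange that stopping forever is optimal. In the present model, arrivals improve a passive arm, and it can be optimal to resume service. The operator $H$ accounts for these resumptions.

## 3. The Model

We state LPW's model in operator notation, first for the whole system (Section 3.1) and then for one arm (Section 3.2).

### 3.1 The Multi-class Scheduling Problem

A preemptive server faces $K$ classes. Class $k$ has Poisson arrivals at rate $\lambda_k$, exponential service times with rate $\mu_k$, and $q_k$ customers present. Each completion yields a reward $R_k\ge0$ whose distribution has an unknown parameter. The conjugate belief about this parameter is indexed by $\chi_k$ and becomes $g_k(\chi_k,R_k)$ after the completion. Rewards are discounted at rate $\gamma>0$.

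Uniformize at a rate $m\ge\max_k\mu_k+\sum_k\lambda_k$, and put $\tilde\lambda_k=\lambda_k/m$, $\tilde\mu_k=\mu_k/m$, and $\beta=m/(m+\gamma)$. One period spent serving class $k$ has expected reward

$$r_k(\chi_k)=\beta\tilde\mu_k\,\mathbb E[R_k\mid\chi_k].$$

We assume throughout that this is finite, as is needed for the index to be finite.

For a function $f$ of the state $(\boldsymbol q,\boldsymbol\chi)$, define the arrival and departure operators

$$U_kf(\boldsymbol q,\boldsymbol\chi)=f(\boldsymbol q+\boldsymbol e_k,\boldsymbol\chi),\qquad D_kf(\boldsymbol q,\boldsymbol\chi)=\mathbb E[f(\boldsymbol q-\boldsymbol e_k,\boldsymbol\chi')\mid\boldsymbol\chi]\quad(q_k\ge1),$$

where $\boldsymbol\chi'$ is $\boldsymbol\chi$ with $\chi_k$ replaced by $g_k(\chi_k,R_k)$. The transition operators for idling and for serving class $k$ are

$$P_0=I+\sum_i\tilde\lambda_i(U_i-I),\qquad P_k=P_0+\tilde\mu_k(D_k-I).$$

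The Bellman equation, LPW's (5)–(6), reads

$$V=\max_{k:\,q_k\ge1}\{r_k+\beta P_kV\}\quad(\boldsymbol q\ne\boldsymbol0),\qquad V=\beta P_0V\quad(\boldsymbol q=\boldsymbol0).\tag{1}$$

We use two elementary facts.

**Commutation.** When $q_k\ge1$, both $U_kD_kf$ and $D_kU_kf$ equal $\mathbb E[f(\boldsymbol q,\boldsymbol\chi')\mid\boldsymbol\chi]$. Operators belonging to different classes act on separate coordinates, so they commute wherever they are defined.

**Verification.** Posterior means form a martingale, so every transition operator fixes $h=1+\sum_kr_k$. We work with measurable functions for which $\|f\|=\sup|f|/h$ is finite (cf. Puterman 1994, Section 6.10). Each Bellman operator below is a $\beta$-contraction in this norm and so has a unique fixed point $f$. Iterating the Bellman equation for $n$ periods along any policy leaves a remainder of at most $\beta^n\|f\|h$. Hence $f$ is the optimal value, and any policy that always chooses a maximizing action is optimal.

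### 3.2 The Single-Arm Problem

Fix a class and drop its subscript. The state is $(q,\chi)$, and now $h=1+r$. The passive action earns $w$ and has transition operator $P$. When $q\ge1$, the active action earns $r(\chi)$ and has transition operator $A$. Here

$$P=I+\tilde\lambda(U-I),\qquad A=P+\tilde\mu(D-I).$$

When $q=0$, the active action earns nothing and $A=P$. The Bellman equation, LPW's (7)–(9), is

$$J=\max\{J^A,J^P\},\qquad J^A=r\mathbf 1_{\{q\ge1\}}+\beta AJ,\qquad J^P=w+\beta PJ.\tag{2}$$

Because $U$ and $D$ commute at nonempty states, and $P$ never shortens the queue,

$$AP^t=P^tA\qquad\text{at every state with }q\ge1,\text{ for all }t\ge0.\tag{3}$$

## 4. The Index Policy

Section 4.1 gives the main theorem, and Section 4.2 treats the two-class system. All proofs are in the Appendix. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, and "same sign" means both positive, both zero, or both negative.

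### 4.1 Indexability and the Whittle Index

**Definition 1** (Whittle 1988). *Let $S(w)$ be the set of states at which $J^P\ge J^A$. The arm is indexable if $S(w)$ is nondecreasing in $w$. Its Whittle index at $(q,\chi)$ is then $\inf\{w:(q,\chi)\in S(w)\}$.*

Let $Z_t=(Q_t,X_t)$ be the state of an always-active arm started at $(q,\chi)$. Let $B=\inf\{t\ge0:Q_t=0\}$ be its busy period, which may be infinite. The index in LPW's equation (13) is

$$v(q,\chi)=\sup_{1\le\tau\le B}\frac{\mathbb E\sum_{t<\tau}\beta^t\,r(X_t)}{\mathbb E\sum_{t<\tau}\beta^t}\quad(q\ge1),\qquad v(0,\chi)=0,\tag{4}$$

where $\tau$ ranges over stopping times.

Lemma 1 describes the corresponding stopping problem, in which each period of service is charged $w$. It does not involve the passive dynamics.

**Lemma 1.** *For each $w$, there is a unique function $G$ of finite norm such that*

$$G=r-w+\beta AG^+\quad(q\ge1),\qquad G(0,\chi)=0.\tag{5}$$

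*On the states with $q\ge1$,*

*(i) $G$ is nondecreasing in $q$;*

*(ii) $G$ has the same sign as $v-w$.*

To pass from the stopping problem to the restless arm, define

$$H=(1-\beta)\sum_{t\ge0}\beta^tP^t,\qquad\text{so that}\qquad(I-\beta P)H=(1-\beta)I.\tag{6}$$

Thus $Hf(q,\chi)$ is a weighted average of the values $f(q+n,\chi)$, $n\ge0$, with positive weight on $n=0$. The weights are geometric with ratio $\lambda/(\lambda+\gamma)$.

**Theorem 1.** *For every class in the model of Section 3,*

*(i) the arm is indexable;*

*(ii) its Whittle index is the function $v$ in (4).*

*More precisely, $J^A-J^P$ has the same sign as $v-w$ at every state and for every real $w$. For $w\ge0$, the value function is*

$$J=\frac{w}{1-\beta}+HG^+.\tag{7}$$

Formula (7) explains why the index can ignore what happens after the busy period ends. Later opportunities to resume service do raise the value of the arm, through $H$. However, $H$ commutes with service, so it does not change which action is preferred.

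### 4.2 Optimality with One Known and One Unknown Class

**Definition 2.** *A Whittle index policy always serves a nonempty class with the largest index $v_k(q_k,\chi_k)$. Ties may be broken arbitrarily.*

Suppose that $K=2$ and class 1 has a known reward distribution. Then $r_1$ is a constant, and (4) gives $v_1=r_1$ whenever $q_1\ge1$. Serving class 1 therefore acts as a passive action for class 2, available until queue 1 empties.

**Theorem 2.** *In the model of Section 3, let $K=2$ and let the reward distribution of class 1 be known. Then every Whittle index policy is optimal.*

The proof again exhibits the value function. Take the policy that always gives priority to class 1, and pay it a bonus of $(1-\beta)G^+$ in each period that it serves class 1. Here $G$ belongs to class 2 with $w=r_1$. The value of this policy, bonus included, is the optimal value of the original system.

Following LPW, equation (1) excludes idling while customers are present. For completeness, we confirm that Theorem 2 also holds against policies that idle.

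**Lemma 2.** *For any $K$, allowing the server to idle in nonempty states does not change the optimal value in (1).*

## 5. Conclusion

We have proved LPW's indexability theorem and their two-class optimality theorem by verifying explicit solutions of the Bellman equations. The verification rests on two properties of the queue: arrivals commute with service, and additional customers cannot reduce the gain from the stopping problem. We make no optimality claim for more than two classes or for two unknown classes. Customer abandonment would break both the commutation and the fact that a passive queue never shrinks, so that extension would need a further idea.

## Appendix: Proofs

**Proof of Lemma 1:**

The map $f\mapsto\mathbf 1_{\{q\ge1\}}(r-w+\beta Af^+)$ is a $\beta$-contraction, so $G$ exists and is unique.

(i) Suppose $f$ vanishes at $q=0$ and is nondecreasing on $q\ge1$. Then $f^+$ is nondecreasing on $q\ge0$, so $Af^+$ is nondecreasing on $q\ge1$. The map therefore preserves these two properties, and iterating it from $f=0$ proves (i).

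(ii) For $q\ge1$, equation (5) can be written as

$$G^+-\beta AG^+=r-w+G^-.\tag{8}$$

Let $1\le\tau\le B$ be a stopping time. Evaluate (8) at $Z_t$, multiply by $\beta^t$, sum over $t<\tau$, and take expectations. The sums converge absolutely because $\mathbb E\,h(Z_t)=h(Z_0)$. The left side telescopes to $G^+(Z_0)-\mathbb E\,\beta^\tau G^+(Z_\tau)$, where the discounted terminal term is zero if $\tau=\infty$. Hence

$$G(Z_0)=\mathbb E\sum_{t<\tau}\beta^t\big(r(X_t)-w\big)+\mathbb E\Big[\sum_{1\le t<\tau}\beta^tG^-(Z_t)+\beta^\tau G^+(Z_\tau)\Big].$$

The bracket is nonnegative. It vanishes for $\tau=\inf\{t\ge1:G(Z_t)\le0\}$, which is at most $B$. Writing $c_\tau$ for the ratio in (4) and $d_\tau$ for its denominator, we obtain

$$G(q,\chi)=\max_{1\le\tau\le B}d_\tau(c_\tau-w).$$

Since $1\le d_\tau\le1/(1-\beta)$, this has the same sign as $\sup_\tau c_\tau-w=v-w$. $\square$

**Proof of Theorem 1:**

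Let $w\ge0$. Define $J$ by (7), and form $J^A$ and $J^P$ from it as in (2). By (6),

$$J-J^P=(1-\beta)G^+.\tag{9}$$

Now let $q\ge1$. At such a state, $H$ uses only values at nonempty states, and it commutes with $A$ by (3). It also fixes $w-r$, which does not depend on $q$. Therefore, by (8),

$$J-J^A=w-r+(I-\beta A)HG^+=H\big(w-r+G^+-\beta AG^+\big)=HG^-.\tag{10}$$

By Lemma 1(i), $HG^-$ is zero where $G\ge0$, and it is positive where $G<0$. Thus (9) and (10) are both nonnegative, and at least one of them is zero. Moreover, $J^A-J^P$ has the same sign as $G$, and hence as $v-w$ by Lemma 1(ii).

At $q=0$, (9) gives $J=J^P$, and $J^A-J^P=-w=v-w\le0$. So $J$ solves (2) at every state and is the value function.

For $w=0$ we have $J=J^A$ everywhere, because $v\ge0$. Lowering $w$ below zero while keeping this $J$ leaves $J^A$ unchanged and strictly lowers $J^P$. The same $J$ therefore solves (2) for $w<0$, with $J^A>J^P$ and $v>w$ everywhere.

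Consequently $S(w)=\{(q,\chi):v(q,\chi)\le w\}$ for every real $w$, which proves (i) and (ii). $\square$

**Proof of Theorem 2:**

Put $w=r_1$, and let $A$ and $G=G(q_2,\chi_2)$ be those of class 2. Define $V$ as the unique solution of the contraction equation

$$V=\begin{cases}w+(1-\beta)G^++\beta P_1V,&q_1\ge1,\\ r_2+\beta P_2V,&q_1=0,\ q_2\ge1,\\ \beta P_0V,&q_1=q_2=0.\end{cases}$$

For $q_k\ge1$, let $\Delta_k=V-r_k-\beta P_kV$. By construction, $\Delta_1=(1-\beta)G^+$, which is zero when $q_2=0$. Also $\Delta_2=0$ when $q_1=0$. So (1) holds whenever a queue is empty.

Suppose $q_1,q_2\ge1$. Then $P_1$ and $P_2$ commute, $P_1r_2=r_2$, and $P_2$ acts as $A$ on functions of $(q_2,\chi_2)$. Since $P_2$ keeps $q_1\ge1$, the first line of the definition of $V$ and (8) give

$$\begin{aligned}(I-\beta P_1)\Delta_2&=(I-\beta P_2)(I-\beta P_1)V-(1-\beta)r_2\\&=(1-\beta)\big(w-r_2+G^+-\beta AG^+\big)=(1-\beta)G^-.\end{aligned}$$

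Iterate this identity along the chain that serves class 1, up to the possibly infinite time $T$ at which queue 1 empties and $\Delta_2=0$. Along this chain, $\chi_2$ is fixed and the class-2 queue length $Q_2(t)$ never decreases. We obtain

$$\Delta_2=(1-\beta)\,\mathbb E\sum_{t<T}\beta^tG^-(Q_2(t),\chi_2).$$

By Lemma 1(i), this is zero where $G\ge0$, and it is positive where $G<0$. Hence $\min\{\Delta_1,\Delta_2\}=0$, and $V$ solves (1).

By Lemma 1(ii), $\Delta_1=0$ exactly when $v_2\le v_1$, and $\Delta_2=0$ exactly when $v_2\ge v_1$. The maximizing actions in (1) are therefore precisely those allowed by Definition 2. $\square$

**Proof of Lemma 2:**

Let $V^*$ be the optimal value when action $0$, with reward $r_0=0$, is always allowed. For each available action $j$, put $\Delta_j=V^*-r_j-\beta P_jV^*\ge0$. Fix $k\ge1$. It suffices to show that

$$F:=\Delta_k-\Delta_0=-r_k-\beta\tilde\mu_k(D_k-I)V^*$$

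is nonpositive wherever $q_k\ge1$, since $V^*$ then solves (1).

At such a state, choose an action $j$ with $\Delta_j=0$. If $j=k$, then $F\le0$. Otherwise $D_k$ commutes with $P_j$, and we have $P_jr_k=r_k$ and $D_kr_j=r_j$. So at this state,

$$(I-\beta P_j)F=-(1-\beta)r_k-\beta\tilde\mu_k(D_k-I)(r_j+\Delta_j)=-(1-\beta)r_k-\beta\tilde\mu_kD_k\Delta_j\le0.$$

Thus $F\le\beta P_jF$, and $P_j$ keeps $q_k\ge1$. The two cases together show that the finite number $c=\sup_{q_k\ge1}F^+/h$ satisfies $c\le\beta c$. Hence $c=0$. $\square$
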